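# A short complexity proof for a kernel-based full-Newton step infeasible interior-point algorithm for monotone LCP

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the iteration bound for Kheirfam's infeasible interior-point algorithm for the monotone linear complementarity problem (LCP), whose feasibility step comes from the kernel function $\frac12(t-1)^2$. As in the original theorem, we assume that some solution is bounded componentwise by the starting point. The algorithm and its parameters $\theta=1/(32n)$ and $\tau=1/8$ are unchanged. We show that the feasibility step preserves the inequality $\sum_i|x_is_i-\mu|\le\mu/8$. It follows that the centering loop is never entered and needs no analysis. Up to rounding, the factor $128n$ in the iteration bound becomes $32n$.

## 1. Introduction

Given $q\in\mathbb R^n$ and a matrix $M\in\mathbb R^{n\times n}$ with $z^TMz\ge0$ for all $z$, the monotone linear complementarity problem (LCP) asks for vectors $x,s$ satisfying

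$$
s=Mx+q,\qquad x,s\ge0,\qquad xs=0. \tag{P}
$$

The matrix $M$ need not be symmetric. Background on LCP can be found in [1], and on interior-point methods in [13].

An infeasible interior-point method (IIPM) keeps $x$ and $s$ positive but allows them to violate the linear equation. Potra [10] obtained an iteration bound linear in $n$ for such a method for LCP. Roos [11] introduced a full-Newton step IIPM for linear optimization (LO), in which each feasibility step is followed by a few centering steps. Mansouri et al. [7] carried it over to LCP, and kernel-based variants were given by Zhang et al. [14] and Kheirfam [2]. The main result of [2], Theorem 10, is the iteration bound

$$
128\,n\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\epsilon},
$$

where the starting point $(x^0,s^0)$ dominates a solution and has residual $r^0$. Its proof uses an auxiliary theorem and eight lemmas, six of them quoted from other papers.

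Later, Roos [12] showed that centering steps can be avoided for LO. This was extended to complementarity problems by Kheirfam [3] and by Lešaja and Ozen [6], and to another search direction for LO in [4]. These one-step analyses are the closest earlier work, and the idea of dispensing with centering is due to Roos. The recent analysis of Lee and Yun [5], for a larger class of problems and directions, retains centering steps.

We prove the theorem of [2] for the algorithm of [2], using the measure $\|xs/\mu-e\|_1$ in the analysis. The proof also has fewer parts than a one-step analysis such as [4]. That analysis needs a step-length argument for positivity, a lower bound on the new scaled iterate, a nonlinear bound on the new proximity, and the numerical evaluation of an auxiliary monotone function. Here these four steps are replaced by a triangle inequality and a sign check. What remains is a bound on the search direction. It is imported from [12] in [4], and we prove it in a few lines.

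The individual devices are known. Shifting by $(x^0-x^*,s^0-s^*)$, where $(x^*,s^*)$ is a solution, is classical for IIPMs; see [9], [13, Chapter 6] and [5, Lemma 4.6]. Our estimate (12) is the LCP counterpart of an estimate of Roos [12], and writing a product of directions as a difference of squares is standard; see [4]. A sign check for positivity, and an estimate through the 1-norm due to Karrenbauer, appear in Mehlhorn and Saxena's account [8] of a feasible method for LO. Our contribution is the invariant (9) and the short proof built on it. No cited result is used in that proof.

Section 2 recalls the algorithm, and Section 3 contains the one technical lemma. In Section 4 we verify the invariant and derive the iteration bound. Section 5 concludes.

## 2. The statement of the algorithm

Products, quotients and square roots of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. Throughout, $n\ge1$, and (P) has a solution $(x^*,s^*)$ with

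$$
\|x^*\|_\infty\le\rho_p,\qquad \|s^*\|_\infty\le\rho_d, \tag{1}
$$

where $\rho_p,\rho_d>0$. The initial data are

$$
x^0=\rho_pe,\qquad s^0=\rho_de,\qquad \mu^0=\rho_p\rho_d,\qquad r^0=s^0-Mx^0-q.
$$

For $0<\nu\le1$ we put $\mu=\nu\mu^0$ and call $(x,s)$ *strictly feasible for* $(P_\nu)$ if

$$
s-Mx-q=\nu r^0,\qquad x,s>0. \tag{2}
$$

For such a pair, let

$$
v=\sqrt{xs/\mu},\qquad \delta(x,s;\mu)=\tfrac1{\sqrt2}\|v^{-1}-v\|.
$$

The *feasibility step* moves to $(x^f,s^f)=(x+\Delta x,s+\Delta s)$, where

$$
M\Delta x-\Delta s=\theta\nu r^0, \tag{3}
$$

$$
s\Delta x+x\Delta s=\mu v-xs. \tag{4}
$$

This system has a unique solution. Indeed, eliminating $\Delta s$ and dividing by $x$ leaves the matrix $M+\operatorname{diag}(s/x)$, whose quadratic form is positive definite. With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, equation (4) reads

$$
d_x+d_s=e-v. \tag{5}
$$

This is the direction induced by the kernel function $\frac12(t-1)^2$. Equations (3) and (5) are equations (5) and (11) of [2]. We use (3) only in unscaled form. (Its scaled form is printed in [2] with the matrix $M\operatorname{diag}(x/s)$, whereas substitution gives $DMD$ with $D=\operatorname{diag}\sqrt{x/s}$.)

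A *centering step* is defined in the same way, with right-hand sides $0$ in (3) and $\mu e-xs$ in (4).

**Algorithm 1** ([2]).

```
Input: accuracy ε > 0, update parameter θ, threshold τ.
x := x⁰;  s := s⁰;  μ := μ⁰;  ν := 1;
while max{nμ, ‖s − Mx − q‖} > ε do
    take a feasibility step;
    μ := (1 − θ)μ;  ν := (1 − θ)ν;
    while δ(x, s; μ) ≥ τ do
        take a centering step;
    end
end
```

Every step of either kind counts as one iteration. From now on

$$
\theta=\frac1{32n},\qquad \tau\ge\frac18 .
$$

Theorem 10 of [2] concerns this $\theta$ and $\tau=1/8$.

## 3. Technical results

Since $\|y+z\|^2-\|y-z\|^2=4y^Tz$, we have

$$
y^Tz\ge0\quad\Longrightarrow\quad\|y-z\|\le\|y+z\|. \tag{6}
$$

The next lemma contains all that the analysis needs to know about $M$ and $(x^*,s^*)$.

**Lemma 1.** *Let $(x,s)$ be strictly feasible for $(P_\nu)$, and let $(\Delta x,\Delta s)$ satisfy (3). Put $a=\nu(x^0-x^*)$ and $b=\nu(s^0-s^*)$. Then $a,b\ge0$ and*

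$$
(\Delta x+\theta a)^T(\Delta s+\theta b)\ge0, \tag{7}
$$

$$
s^Ta+x^Tb\le x^Ts+n\mu. \tag{8}
$$

*Proof.* By (1), $a,b\ge0$. Put $\bar x=x^*+a$ and $\bar s=s^*+b$. From $q=s^*-Mx^*$ we get $\nu r^0=b-Ma$, so (3) and (2) become

$$
\Delta s+\theta b=M(\Delta x+\theta a),\qquad s-\bar s=M(x-\bar x).
$$

As $M$ is positive semidefinite, the first equation gives (7). The second gives $(x-\bar x)^T(s-\bar s)\ge0$, and hence

$$
s^Ta+x^Tb\le s^T\bar x+x^T\bar s\le x^Ts+\bar x^T\bar s.
$$

If $x_i^*=0$, then $\bar x_i=\nu\rho_p$ and $\bar s_i\le\rho_d$. Otherwise $s_i^*=0$, so that $\bar s_i=\nu\rho_d$ and $\bar x_i\le\rho_p$. In both cases $\bar x_i\bar s_i\le\mu$, which proves (8). ∎

## 4. Analysis

Suppose that $(x,s)$ is strictly feasible for $(P_\nu)$ and that

$$
\|v^2-e\|_1\le\frac18. \tag{9}
$$

This is true initially, when $\nu=1$ and $v=e$. Condition (9) gives $v_i^2\ge7/8$, and so $v_i\ge7/8$. Dividing $e-v^2$ by $e+v$, dividing it by $v$, and summing its entries, we obtain in turn

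$$
\|e-v\|_1\le\frac1{15},\qquad \|v^{-1}-v\|_1\le\frac17,\qquad x^Ts\le\Big(n+\frac18\Big)\mu. \tag{10}
$$

We use $\|\cdot\|\le\|\cdot\|_1$ without further mention.

### 4.1. Effect of the feasibility step

Write $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. We have $x^f=(x/v)(v+d_x)$ and $s^f=(s/v)(v+d_s)$. By (5),

$$
(v+d_x)+(v+d_s)=e+v,\qquad \frac{x^fs^f}{\mu}=(v+d_x)(v+d_s)=v+d_xd_s. \tag{11}
$$

Thus only $d_xd_s$ remains to be estimated.

### 4.2. Upper bound for $\|d_xd_s\|_1$

Scale the shifts in (7) in the same way as the directions:

$$
p_x=\frac{\theta va}{x},\qquad p_s=\frac{\theta vb}{s},\qquad p=p_x+p_s=\frac{\theta(sa+xb)}{\mu v}.
$$

These vectors are nonnegative. So $v_i\ge7/8$, (8) and (10) give

$$
\|p\|_1\le\frac{8\theta}{7\mu}\,(s^Ta+x^Tb)\le\frac{8\theta}7\Big(2n+\frac18\Big)\le\frac{17}{224}<\frac1{10}. \tag{12}
$$

We have $(d_x+p_x)^T(d_s+p_s)\ge0$ by (7), and also $p_x^Tp_s\ge0$. Applying (6) to both pairs, we get

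$$
\begin{aligned}
\|d_x-d_s\|&\le\|(d_x+p_x)-(d_s+p_s)\|+\|p_x-p_s\|\\
&\le\|e-v+p\|+\|p\|\le\frac1{15}+\frac2{10}=\frac4{15}.
\end{aligned}
$$

Since $4d_xd_s=(e-v)^2-(d_x-d_s)^2$, it follows that

$$
\|d_xd_s\|_1\le\frac{\|e-v\|^2+\|d_x-d_s\|^2}{4}\le\frac{17}{900}<\frac1{50}. \tag{13}
$$

### 4.3. Preservation of the invariant

**Lemma 2.** *If $(x,s)$ is strictly feasible for $(P_\nu)$ and satisfies (9), then $(x^f,s^f)$ is strictly feasible for $(P_{\nu^+})$ and $\|x^fs^f/\mu^+-e\|_1\le1/8$.*

*Proof.* By (11), (10) and (13),

$$
\Big\|\frac{x^fs^f}{\mu^+}-e\Big\|_1
=\frac{\|(v-e)+\theta e+d_xd_s\|_1}{1-\theta}
\le\frac{32}{31}\Big(\frac1{15}+\frac1{32}+\frac1{50}\Big)<\frac18 .
$$

In particular, $x^fs^f>0$. By (11), corresponding entries of $v+d_x$ and $v+d_s$ have a positive product and a positive sum, so both are positive. Hence $x^f,s^f>0$. Finally, (2) and (3) give $s^f-Mx^f-q=\nu^+r^0$. ∎

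### 4.4. Complexity analysis

Put

$$
L=\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\epsilon}.
$$

If $L\le0$, the starting point already passes the stopping test.

**Theorem 3.** *Let $M$ be positive semidefinite, let (P) have a solution satisfying (1), and let $L>0$. Then Algorithm 1, with $\theta=1/(32n)$ and $\tau\ge1/8$, is well defined and takes no centering step. It stops with $x,s>0$ and $\max\{n\mu,\|s-Mx-q\|\}\le\epsilon$ after at most*

$$
\lceil32nL\rceil\le\max\{1,\,128nL\}
$$

*iterations.*

*Proof.* By (10), condition (9) implies $\delta(x,s;\mu)\le1/(7\sqrt2)<1/8\le\tau$. By Lemma 2 and induction, every iterate therefore satisfies (2) and (9), and the inner loop is never entered. After $k$ iterations $\nu=(1-\theta)^k$, so

$$
\max\{n\mu,\|s-Mx-q\|\}=(1-\theta)^k\max\{(x^0)^Ts^0,\|r^0\|\}\le\epsilon\exp(L-k\theta).
$$

This is at most $\epsilon$ once $k\ge32nL$. Lastly, $\lceil t\rceil\le\max\{1,4t\}$ for all $t>0$. ∎

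This proves Theorem 10 of [2]. The maximum with $1$ only makes a necessary rounding explicit, since the algorithm takes at least one step whenever $L>0$. The two remarks below are not needed for the theorem.

**Remark 4 (stopping on the gap).** One may wish to test $x^Ts$ in place of $n\mu$. By (10), $x^Ts\le(1+4\theta)n\mu$, and $(1+4\theta)(1-\theta)^4\le1$. Hence $\max\{x^Ts,\|s-Mx-q\|\}\le\epsilon$ after $\lceil32nL\rceil+4$ steps. This number is at most $128nL$ whenever $128nL\ge6$.

In the remaining range, $\max\{2,\lceil128nL\rceil\}$ steps suffice. Indeed, (11) gives $x^fs^f\le\mu(e+v)^2/4\le(\mu e+xs)/2$. So the value $g_k$ of $x^Ts/(n\mu^0)$ after $k$ steps satisfies

$$
g_0=1,\qquad g_{k+1}\le\tfrac12\big(g_k+(1-\theta)^k\big).
$$

Let $\lambda=1-\theta/4=1-1/(128n)$. Then $g_2\le1-\theta/2\le\lambda^2$, and $(1-\theta)^k\le(1-\theta/2)\lambda^k$ for $k\ge1$. Induction gives $g_k\le\lambda^k$ for $k\ge2$, and the claim follows. Two steps can be necessary, because the first step is zero when $r^0=0$.

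**Remark 5 (the logarithmic kernel).** Theorem 3 also holds for the classical feasibility step, which [2] recalls from [7]. There (5) is replaced by $d_x+d_s=v^{-1}-v$, and the sum and product in (11) become $v+v^{-1}$ and $e+d_xd_s$. Using $1/7$ in place of $1/15$ in Section 4.2 gives $\|d_x-d_s\|\le12/35$ and $\|d_xd_s\|_1\le169/4900<1/25$. The estimate in Lemma 2 becomes $\frac{32}{31}\big(\frac1{32}+\frac1{25}\big)<\frac18$, and the rest is unchanged.

## 5. Conclusion

For a monotone LCP with a solution satisfying (1), the iteration bound of [2] follows from one invariant, which is verified by applying $z^TMz\ge0$ twice. The proof uses neither the existence of a central path nor the quadratic convergence of Newton's method. It also does without three side conditions of [2]: the interior point condition, the restriction $n\ge2$, and the requirement $\rho_d\ge\max\{\rho_p\|Me\|_\infty,\|q\|_\infty\}$. The order of the bound is unchanged, and we have kept the original $\theta$ without trying to optimize it.
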